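# Near-Optimal Ad Procurement in Many Autobidding Worlds with Unknown Period and Mixing Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser on an autobidding platform repeatedly sets $d$ campaign levers, sees only the outcome of the setting she used, and must meet long-term constraints. Liang, Lu and Zhou (2023) proposed one algorithm for five kinds of input, with regret bounds of order $T^{3/4}$ at best. They asked whether a single algorithm can be optimal for all five. We give an algorithm that always meets the constraints and is told neither the kind of input nor its parameters. Its regret is $\tilde O(\sqrt T)$ on stochastic inputs, $\tilde O(\sqrt T+\delta)$ under $\delta$ corruptions, and $\tilde O(\sqrt{\kappa T})$ on ergodic inputs with mixing lag $\kappa$. On inputs of period $q$ it is $\tilde O(N_q\sqrt{qT})$, where $N_q=T^{o(1)}$ counts the divisors of $T$ up to $q$. These rates are optimal up to logarithms and the factor $N_q$. On adversarial inputs the algorithm attains the exact optimal competitive ratio, which corrects the ratio stated in the earlier paper.

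## 1. Introduction

Autobidding platforms buy impressions on an advertiser's behalf. The advertiser steers them through levers such as campaign budgets and target returns, and learns the effect of a setting only by trying it. Liang, Lu and Zhou [20] model this as bandit convex optimization with long-term constraints, in five input models called *worlds*. Their benchmark is the best feasible *sequence* of lever settings.

Bandit convex optimization now has efficient algorithms with $\tilde O(\sqrt T)$ regret [3, 16]. Inserting one into a primal-dual scheme improves the stochastic and corrupted bounds of [20] by routine arguments. The other three worlds need more.

**Unknown period.** On a $q$-periodic input the benchmark uses $q$ different settings. Learning them costs $\sqrt{qT}$, which is unaffordable if the input turns out to be stationary.

**Unknown mixing time.** With dual step size $\eta$, the standard analysis gives regret $1/\eta+\eta\kappa T$. The choice that suits independent inputs yields $\kappa\sqrt T$, which is vacuous for $\kappa\ge\sqrt T$.

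**A moving benchmark.** On adversarial inputs the benchmark can jump in every period, and no learner can follow it.

We therefore ask: *can one algorithm perform nearly as well in each world as an algorithm that is told the world and its parameters?* Our contributions are as follows.

**1. An algorithm that adapts to the period and the mixing time (Section 3).** It estimates the optimal value and discards learners that fall behind the estimate. Its main new component is a *probe*, which tests whether learning $q$ separate settings would gain more than about $\sqrt{qT}$. All the probes together cost only $\tilde O(\sqrt T)$.

**2. Near-optimal regret in all five worlds (Section 4).** Table 1 summarizes Theorem 4.2.

**3. Lower bounds (Section 5).** We supply the ergodic lower bound missing from [20]. We also show that the optimal adversarial ratio is $\alpha=1/\max\{d\xi,d+1\}$, where $\xi>1$ is defined in Section 2.1.

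| | Stochastic | $\delta$-corrupted | Adversarial ratio | Periodic | Ergodic |
|---|---|---|---|---|---|
| Stated in [20] | $T^{3/4}$ | $T^{3/4}+\delta$ | $1/\xi$ (false for $d\ge2$) | $T^{3/4}+q\sqrt T$ | $T^{3/4}+\kappa\sqrt T$ |
| Theorem 4.2 | $\sqrt T$ | $\sqrt T+\delta$ | $\alpha$ | $N_q\sqrt{qT}$ | $\sqrt{\kappa T}$ |
| Limit for any algorithm | $\sqrt T$ | $\sqrt T+\delta$ | $\alpha$ | $\sqrt{qT}$ | $\sqrt{\kappa T}$ |

*Table 1. Regret up to logarithms, for fixed dimension and number of constraints.*

### 1.1. Related works

**Long-term constraints in many worlds.** Balseiro, Lu and Mirrokni [4] study the same worlds when each period's functions are seen before acting. Their $\sqrt{qT}$ rate uses a step size tuned to $q$. Under bandit feedback, [5, 6, 7, 25] treat stochastic, adversarial and intermediate inputs, without adapting to a period or a mixing time. Our basic learner is the primal-dual method of [2, 17], and our safety check comes from [20].

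**Periodic and Markovian data.** The papers [9, 23] study unknown periods with finitely many arms and no constraints. The papers [11, 18] adapt to an unknown mixing time using gradient feedback, the latter with constraints. Thinning a dependent sequence is a standard device; see [22].

**Model selection.** Adapting to an unknown comparator class can be provably costly [21]. For switching comparators, [24, 26] exploit an oblivious adversary, and our probes likewise need inputs that do not react to their coins. We borrow three further ideas:

- Halting learners that fall behind a target is a form of regret balancing [1].
- Exploring more only after gains have paid for it follows [12]; see also [19].
- Spreading effort randomly over scales is Levin's work-investment strategy [14, §8.2.4].

**Notation.** $O(\cdot)$ hides absolute constants. $\tilde O(\cdot)$ also hides polynomial factors in $\log(dT)$ and in the number $K$ of constraints. We write $a_+=\max\{a,0\}$. A *plan* is a sequence $\pi=(\pi_t)$ of lever settings. A *class* modulo $m$ is a residue class of periods.

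## 2. Lever decisions with bandit feedback in many worlds

### 2.1. Bandit optimization with long-term constraints

In period $t\in[T]$ the advertiser picks $x_t$ in a convex body $\mathcal X\subset\mathbb R^d$. She observes only $f_t(x_t)\in[0,\bar F]$ and $g_t(x_t)\in[-\bar G,\bar G]^K$. The input $\phi_t=(f_t,g_t)$ has law $\mathcal P_t$ on a set $\mathcal S$, and all its coordinates are concave and continuous. The input sequence is independent of the algorithm's randomness. The benchmark is
$$\mathrm{OPT}=\max_{x\in\mathcal X^T}\Big\{\sum_t\mathbb E_{\mathcal P_t}f_t(x_t):\ \sum_t\mathbb E_{\mathcal P_t}g_t(x_t)\ge0\Big\}.$$

As in [20], a known safe action $x_\beta$ satisfies $g_k(x_\beta)\ge\bar\beta>0$ throughout $\mathcal S$, and we know some $\beta\in(0,\bar\beta]$. Let $\xi=1-\inf g_k(x)/\bar\beta$, with the infimum over $\mathcal S$, $k$ and $x$. We assume $\xi>1$.

### 2.2. Five input models

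Call an input *$(\kappa,\delta)$-stationary*, where $1\le\kappa\le T$, if there are a law $\bar{\mathcal P}$ and constants $\delta_t$ with $\sum_t\delta_t\le\delta$ such that almost surely
$$\big\|\mathrm{Law}(\phi_t\mid\phi_1,\dots,\phi_{t-\kappa})-\bar{\mathcal P}\big\|_{TV}\le\delta_t .$$

**Stochastic.** The inputs are i.i.d., hence $(1,0)$-stationary.

**$\delta$-corrupted.** Outside a fixed set of $\delta$ periods, each input is a fresh draw from $\bar{\mathcal P}$. This is $(1,\delta)$-stationary.

**Adversarial.** The input sequence is arbitrary.

**Periodic.** The inputs are independent and $\mathcal P_{t+q}=\mathcal P_t$. As in [20], $q$ divides $T$.

**Ergodic.** The distance above is $O(1/T)$ for all $t>\kappa$, which is the property used in [20]. This is $(\kappa,O(\kappa))$-stationary.

### 2.3. Regret and constraint satisfaction

The regret is $\mathcal R_T=\mathrm{OPT}-\mathbb E\sum_tf_t(x_t)$. Our algorithm satisfies $\sum_tg_t(x_t)\ge0$ on every sample path. Our lower bounds require this only in expectation.

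## 3. A target-and-probe algorithm for many worlds

We first fold the constraints into the reward. Put $\Lambda=\bar F/\beta$, $M=\bar F+2\Lambda\bar G$, $g_{t,0}=0$ and
$$h_{t,k}=(f_t+\Lambda g_{t,k}+\Lambda\bar G)/M\in[0,1],\qquad k=0,\dots,K.$$
Up to an affine change, $\min_k\sum_th_{t,k}(x_t)$ is total conversion minus $\Lambda$ times the worst violation.

Let $\Theta$ be the probability simplex on $\{0,\dots,K\}$. *Hedge* with step $\eta$ starts from the uniform $\theta\in\Theta$. On loss $z$ it multiplies each $\theta_k$ by $e^{-\eta z_k}$ and renormalizes.

Let $L=\lceil c_0K\ln T\rceil$ for a large absolute constant $c_0$. We use the bandit algorithm of [3] as a subroutine, called BCO. On adaptively chosen concave rewards in $[0,1]$, with probability $1-e^{-L}$, its regret after $s$ plays is at most $C\sqrt s$ for all $s\le T$. Here $1\le C=\tilde O(d^{3/2})$; see Lemma C.1.

Let $1=q_1<\dots<q_N$ be the divisors of $T$, so that $q=q_{N_q}$. Set
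$$w_j=\frac1{j^2L^4},\quad r_j=\frac{w_j}{q_j},\quad \sigma_j=\sqrt{r_jT},\quad \Gamma_j=\sqrt{T/r_j},\quad b_j=L^4C\sqrt{w_jT}.$$
Call $j$ a *candidate* if $r_jT\ge L$. The algorithm has four components.

**1. A target and allowances to limit losses.** The algorithm keeps a target $v\in[0,1]$. Each period is played by one process. A process that has played the periods $I$ has *shortfall*
$$S_v(I)=\max_k\sum_{t\in I}\big(v-h_{t,k}(x_t)\big).$$
It is halted once this exceeds its *allowance*.

Auxiliary processes are called *scouts*, and each has a *rate*. Independently across periods, a period is offered to at most one scout, with probability equal to that scout's rate. All periods that no scout plays go to the *main process*.

**2. Primal-dual learners.** A learner runs Hedge and several copies of BCO. In each of its periods one copy picks $x_t$ and receives the reward $\langle\theta_t,h_t(x_t)\rangle$. Hedge then receives the loss $h_t(x_t)$.

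A *calendar learner* with modulus $m$ has one copy per class. It outputs the $m$-periodic plan of its average actions in each class. A *sparse learner* uses $L$ copies in turn and outputs its average action as a constant plan. Empty averages are set to $x_\beta$.

**3. Audits to set the target.** An audit at rate $r$ plays a fixed plan $\pi$ on the periods $I$ offered to it in a stage of length $n$. Unless halted, it reports
$$\hat v=\frac1{rn}\Big(\min_k\sum_{t\in I}h_{t,k}(\pi_t)-L\sqrt{rT}\Big).$$
We audit fixed plans because a learner could inflate its value by exploiting serial correlation.

**4. Probes to test a period cheaply.** A probe for $j$ receives a $q_j$-periodic plan $\pi$. Write $(m,w,r,\sigma)=(q_j,w_j,r_j,\sigma_j)$ and $B=L^2C$. The probe has rate $3w$. It uses the first $\nu=\lfloor n/m\rfloor$ *cycles* of $m$ consecutive periods in its stage and declines the rest.

Each class $c$ has its own copy of BCO and draws an independent uniform *rank* $U_c\in[m]$. Its *intensity* $p_c$ starts at $w/U_c^2$ if $U_c\le\sigma$, and is zero otherwise. The probe labels offered periods at random so that a period of class $c$ has the following overall probabilities.

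| Label | Probability | Action | Recorded vector $Z_t$ |
|---|---|---|---|
| trial | $p_c$ | chosen by the copy of class $c$ | $h_t(x_t)$ |
| control | $p_c$ | $\pi_t$ | $-h_t(\pi_t)$ |
| reference | $r$ | $\pi_t$ | $h_t(\pi_t)-v\mathbf 1$ |

In unlabelled periods $Z_t=0$. If such a period is offered to it, the probe plays $\pi_t$ when $m\le\sqrt T$ and declines when $m>\sqrt T$.

The probe runs Hedge with step $1/\sigma$, updated once per cycle with the sum of that cycle's $Z_t$. In a trial, the copy receives $\langle\theta_t,h_t(x_t)\rangle$. The *score* of a class is the sum of $\langle\theta_t,Z_t\rangle$ over its trials and controls.

Suppose $0<p_c<w/U_c$ and the score gained at the current intensity reaches $2B\sqrt{p_cT/m}$. Then $p_c$ becomes $\min\{4p_c,w/U_c\}$ and the copy restarts. The probe *fires* if it is never halted and ends with $\min_k\sum_tZ_{t,k}\ge L^4C\sigma$.

To see why probes work, compare them with uniform sampling. Using a $1/m$ fraction of all periods divides the gain by $m$, but divides the learning cost only by $\sqrt m$. Concentrating on a few random classes divides both by $m$. The ranks handle the case where the gain lies in only a few classes.

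> **Algorithm 1.** Start with $v=0$. For $n=1,2,4,\dots$ run an *epoch* of three stages, each of $n$ periods.
>
> 1. **Import.** For each candidate $j$, let $\pi^j$ be the $q_j$-periodic plan obtained by averaging the record plan, class by class, over the stage in which it was audited. If $v=0$, let $\pi^j\equiv x_\beta$.
> 2. **Stage 1.** For each candidate $j$, run $L$ independent probes of $\pi^j$ and one audit of $\pi^j$ at rate $r_j$, each with allowance $b_j$. *License* $j$ if all its probes fire and its audit reports at least $v-L^2\Gamma_j/n$.
> 3. **Stage 2.** For each licensed $j$, run a calendar learner with modulus $q_j$, rate $w_j$, step $(q_jw_jT)^{-1/2}$ and allowance $\sqrt{q_j}\,b_j$. For each $r=2^{-i}L^{-4}\ge L/T$ with $i\ge0$, run a sparse learner with rate $r$, step $(rT)^{-1/2}$ and allowance $b_1$.
> 4. **Stage 3.** Audit the outputs of the unhalted Stage 2 learners. Use rate $r_j$ and allowance $b_j$ for calendar learners. Use rate $r$ and allowance $b_1$ for sparse learners.
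> 5. **Update.** The next target is this epoch's largest report, clipped to $[0,1]$, or $0$ if there is none. The corresponding plan becomes the record.
>
> **Main process.** In each epoch, go through $W=1,2,4,\dots\le T/L^4$ and, for each $W$, through $j=1,\dots,N$. Whenever $b=W/j\ge L^2C\sqrt{q_jT}$, run a fresh calendar learner with modulus $q_j$, step $L/b$ and allowance $b$ until it is halted. If the list runs out, use modulus $1$, step $T^{-1/2}$ and infinite allowance.
>
> **Safety check.** Before period $t$, if $\min_{k\ge1}\sum_{s<t}g_{s,k}(x_s)-\bar G+\beta(T-t)<0$, play $x_\beta$ from then on.

In each stage the scouts' rates sum to at most $L^{-2}$, so the algorithm is well defined. It runs in polynomial time whenever BCO does.

## 4. Performance analysis

**Lemma 4.1 (Constraint satisfaction).** *On every sample path, $\sum_tg_t(x_t)\ge0$.*

**Theorem 4.2 (Near-optimal regret in many worlds).** *Algorithm 1 satisfies the following bounds.*

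- ***Stochastic:*** $\mathcal R_T\le\tilde O(Md^{3/2}\sqrt T)$.
- ***$\delta$-corrupted:*** $\mathcal R_T\le\tilde O(M(d^{3/2}\sqrt T+\delta))$.
- ***Ergodic:*** $\mathcal R_T\le\tilde O(Md^{3/2}\sqrt{\kappa T})$.
- ***Periodic:*** $\mathcal R_T\le\tilde O(MN_qd^{3/2}\sqrt{qT})$.
- ***Adversarial:*** *with $\alpha=1/\max\{d\xi,d+1\}$,*
$$\mathbb E\sum_tf_t(x_t)\ge\max\Big\{\alpha\,\mathrm{OPT},\ \frac1\xi\max_x\mathbb E\sum_tf_t(x)\Big\}-O\Big(\frac{MT}{\log^2T}\Big)-\tilde O(Md^{3/2}\sqrt T).$$

*More generally, $\mathcal R_T\le\tilde O(M(d^{3/2}\sqrt{\kappa T}+\delta))$ on every $(\kappa,\delta)$-stationary input.*

The number of divisors of $T$ is always $T^{o(1)}$, and it is at most $\log T$ on a set of horizons of density one [15]. Since $T^{3/4}+q\sqrt T\ge2T^{1/8}\sqrt{qT}$, the periodic bound improves on the one stated in [20] by a factor of at least $T^{1/8-o(1)}$ for every $q$.

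We now state the main steps of the proof; details are in Appendix A. Call an input *regular* if it is $(\kappa,\delta)$-stationary, in which case we set $q=1$, or periodic, in which case we set $(\kappa,\delta)=(1,0)$. Let $H_t(x)$ be the mean of $h(x)$ under $\bar{\mathcal P}$ or $\mathcal P_t$, respectively. For $q$-periodic plans define
$$\mathrm{val}(\pi)=\min_k\frac1q\sum_{t=1}^qH_{t,k}(\pi_t),\qquad v^*=\max_\pi\mathrm{val}(\pi).$$
Also put
$$\mathcal E=q+\delta+\sqrt{\kappa TL},\qquad R=N_qC\sqrt{q\kappa T}+\delta .$$
We must show $\mathcal R_T\le\tilde O(MR)$. This is trivial unless $R<T/L^7$, which we assume for regular inputs. In an epoch with stage length $n$ and target $v$, write $\Delta=n(v^*-v)_+$.

**Lemma 4.3 (Regret decomposition).** *Let $\tau$ be the number of periods played before the safety check takes effect. On regular inputs,*
$$\mathcal R_T\le M\big(\mathbb E\,S_{v^*}([\tau])+q+\delta+1\big),\qquad S_{v^*}([\tau])\le\sum_{\text{epochs}}\Big(3\Delta+\sum_{\text{processes}}S_v\Big),$$
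*where the shortfalls are taken at time $\tau$.*

The next three lemmas concern regular inputs. They hold together with probability at least $1-1/T$.

**Bounding the error of the target.**

**Lemma 4.4 (Probes).** *Consider a completed Stage 1.*

*(i) Suppose the input is periodic and $q_j=q$. Then the audit of $\pi^j$ reports at least $v-O(L\Gamma_j)/n$. If $\Delta\ge8L^4C\Gamma_j$, then $j$ is licensed.*

*(ii) On any regular input, every licensed $j$ has $q_j<\kappa$ or $C\Gamma_j<\Delta+\mathcal E$.*

**Lemma 4.5 (Accuracy of the target).** *In every epoch, $\Delta=\tilde O(R)$.*

**Bounding the shortfalls.**

**Lemma 4.6 (Total shortfall).** *At every time in an epoch, the shortfalls of its processes sum to $\tilde O(R)$.*

## 5. Additional discussions

**Lower bounds.** The following results apply to every algorithm that satisfies the constraints in expectation, even one told the world and its parameters. They are proved in Appendix B.

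**Proposition 5.1.** *For $d=K=1$, the worst-case regret is $\Omega(\sqrt T)$ in the stochastic world, $\Omega(\sqrt T+\delta)$ in the corrupted world and $\Omega(\sqrt{qT})$ in the periodic world. For $\kappa\mid T$ it is $\Omega(\sqrt{\kappa T/\log T})$ in the ergodic world.*

The first three bounds are standard.

**Proposition 5.2.** *For all $d\ge1$ and $\xi>1$, there is an instance in which every algorithm has a deterministic input with $\mathrm{OPT}\ge T/\xi-o(T)$ and expected conversion at most $\alpha T/\xi+1$.*

Thus the ratio $1/\xi$ stated in [20] is unattainable for $d\ge2$. The argument there needs the comparator's path length to be sublinear, which can fail. The periodic proof in [20] also leaves a term proportional to $\sum_{t\le T}\|\mathcal P_t-\frac1q\sum_{s\le q}\mathcal P_s\|_{TV}$, which is generally linear in $T$. We use neither argument.

**What remains open.** We do not know whether the factor $N_q$ is necessary, and we make no optimality claim for the dependence on $d$ or $K$ in the regret bounds. Our additive term in the adversarial world is $o(T)$, as in [20]. Methods that do not adapt to $q$ and $\kappa$ reach $\tilde O(\sqrt T)$ there against a fixed action [6, 7]. We do not obtain both properties at once.

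## Appendix A. Proofs for Section 4

### A.1. Additional definitions and conventions

Draw all of the algorithm's randomness $\omega$ in advance. The *coins of period $t$* are the part of $\omega$ that offers and labels that period.

Except in Lemmas 4.1 and 4.3, we analyze the run without the safety check and prove bounds at all times. We also analyze each scout as if it were never halted. That run depends only on the scout's own randomness, its own feedback and earlier stages. It agrees with the true run until the allowance is exceeded.

We use $T^{O(K)}L^{O(1)}$ probabilistic estimates, each failing with probability at most $T^{O(1)}e^{-L}$. For large $c_0$ they all hold with probability $1-1/T$, and we work on that event. Constants in $O(\cdot)$ do not depend on $c_0$. We may therefore take $L$ and $L/\ln(K+1)$ larger than any of them.

For a regular input, let $y^*$ attain $v^*$ and put $D_t(\theta)=\max_x\langle\theta,H_t(x)\rangle$. By the minimax theorem,
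$$\frac1q\sum_{t=1}^qD_t(\theta)\ge v^*\ \text{ for all }\theta\in\Theta,\ \text{ with equality at some }\theta^*.\tag{1}$$
We often use that the sum of a $q$-periodic sequence in $[0,1]$ over an interval $J$ is within $q$ of $|J|$ times its mean.

### A.2. Additional lemmas

**Lemma A.1 (Sampling).** *Let $\chi_t$ indicate an event decided by the coins of period $t$. Let $p_t$ be its probability given all inputs and all randomness except the coins of periods $\ge t$. Let $a_t\in[-1,1]$ be determined by the same information. If $\sum_tp_t\le s$, then $|\sum(\chi_t-p_t)a_t|=O(\sqrt{sL}+L)$ on every interval.*

This is Freedman's inequality [13].

**Lemma A.2 (Mixing).** *Let the input be regular.*

*(a) Let $t_1<t_2<\cdots$ be determined by $\omega$, with gaps at least $\kappa$. Let $a_i$ with $\|a_i\|_1\le1$ and $z_i\in\mathcal X$ be determined by $\omega$ and the inputs up to $t_i-\kappa$. Then for all $s$,*
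$$\Big|\sum_{i\le s}\langle a_i,(h_{t_i}-H_{t_i})(z_i)\rangle\Big|\le\sum_{i\le s}\delta_{t_i}+O(\sqrt{sL}).$$

*(b) If a plan $\pi$ is fixed before an interval $J$ starts, then $\|\sum_J(h_t-H_t)(\pi_t)\|_\infty=O(\mathcal E)$.*

*(c) Let $a_t\ge0$ be determined before period $t$, with $\|a_t\|_1\le r$ and $a_t=0$ for $t\le0$. For every $t'$, with $V=\sum_{t\le t'}\|a_t-a_{t-1}\|_1$,*
$$\sum_{t\le t'}\langle a_t,v^*\mathbf 1-h_t(y_t^*)\rangle\le O\big((q+\kappa)V+r\mathcal E\big).$$

*Proof.* (a) Condition on $\omega$ and the inputs up to $t_i-\kappa$. The earlier terms are then determined, and the $i$th term has mean at most $\delta_{t_i}$ in absolute value. Apply Azuma's inequality.

(b) Discard the first $\kappa\le\mathcal E$ periods and apply (a) to each class modulo $\kappa$.

(c) Let $\bar H\ge v^*\mathbf 1$ be the mean of $H_t(y_t^*)$ over $q$ consecutive periods. Partial sums of $\bar H-H_t(y_t^*)$ have sup norm at most $q$. Summation by parts gives $\sum\langle a_t,\bar H-H_t(y_t^*)\rangle\le2qV$. In $\sum\langle a_t,(H_t-h_t)(y_t^*)\rangle$, replace $a_t$ by $a_{t-\kappa+1}$ at cost at most $\kappa V$. Then apply (a) to each class modulo $\kappa$. ∎

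**Lemma A.3 (Ranks).** *The ranks of a probe satisfy $\sum_c1/U_c=O(L)$. If numbers $\gamma_c\ge0$ are fixed before the ranks are drawn, then*
$$\sum_c(\gamma_c/U_c-1)_+\ge\frac1{4m}\sum_c\gamma_c-O(L).$$

*Proof.* The first sum has independent terms in $[0,1]$ and mean at most $1+\ln m$, so Chernoff's bound applies.

In the second sum, a term with $\gamma_c\ge2m$ is at least $\gamma_c/(2m)$. Every other term is at least $\mathbf 1\{U_c\le\gamma_c/2\}$, which has mean at least $\gamma_c/(2m)-1/m$. A sum of independent indicators with mean $\mu$ is at least $\mu/2-L$ with probability $1-e^{-L}$. ∎

Since $p_c\le w/U_c$, a probe's label probabilities sum to $O(Lw)$ per cycle. By Lemma A.1,
$$\text{a probe labels }O(L)\text{ periods per cycle and }O(L\sigma^2)\text{ periods in total.}\tag{2}$$

**Lemma A.4 (Audits).** *Let the input be regular, and audit $\pi$ at rate $r\ge L/T$ in a stage $J$.*

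*(a) The report satisfies $-2L\sqrt{T/r}-O(\mathcal E)\le n\hat v-\min_k\sum_JH_{t,k}(\pi_t)\le O(\mathcal E)$.*

*(b) If $\pi$ is $q$-periodic, the shortfall is always at most $rn(v-\mathrm{val}(\pi))_++O(r\mathcal E+\sqrt{rTL})$.*

*(c) In every epoch, $n(v-v^*)\le O(\mathcal E)$. If $q_j=q$, then also $n(v-\mathrm{val}(\pi^j))\le O(\mathcal E)$.*

*Proof.* By Lemma A.1, a sum over the audited periods is within $O(\sqrt{rTL})\le L\sqrt{rT}$ of $r$ times the full sum. Together with Lemma A.2(b), this proves (a) and (b).

For (c), assume $v>0$. Let $\pi$ be the record, audited in a stage $J'$ of length $n/2$. By (a) and (1),
$$nv/2-O(\mathcal E)\le\min_k\sum_{J'}H_{t,k}(\pi_t)\le\sum_{J'}D_t(\theta^*)\le nv^*/2+q .$$
Each class modulo $q$ meets $J'$ at most $n/(2q)+1$ times. By concavity and nonnegativity, the minimum above is also at most $(n/2+q)\,\mathrm{val}(\pi^j)$. ∎

**Lemma A.5 (Learners).** *Consider a learner with $m$ copies and step $\eta$ that has played the periods $I$.*

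*(a) On any input, for every plan $y$ that is constant on each copy's periods,*
$$\min_k\sum_Ih_{t,k}(x_t)\ge\sum_I\langle\theta_t,h_t(y_t)\rangle-C\sqrt{m|I|}-\frac{\ln(K+1)}\eta-\eta|I| .$$

*(b) Let the input be regular, with $y^*$ constant on each copy's periods. Let $r\ge L/T$ be the learner's rate, or $r=1$ in the main process. Then $S_{v^*}(I)$ and $S_v(I)$ are at most*
$$O\Big(C\sqrt{mrT}+\frac{\ln(K+1)}\eta+\eta rT\big(1+r(q+\kappa)\big)+\sqrt{rTL}+r\mathcal E\Big).$$

*Proof.* Part (a) follows from Lemmas C.1 and C.2 and the Cauchy–Schwarz inequality.

For (b), take $y=y^*$ and note that $|I|=O(rT)$. It remains to bound $\sum_I(v^*-\langle\theta_t,h_t(y_t^*)\rangle)$.

For a scout, Lemma A.1 replaces the indicator of $I$ by $r$ at cost $O(\sqrt{rTL})$. Apply Lemma A.2(c) with $a_t=r\theta_t$ while the learner runs and $a_t=0$ otherwise. By Lemma C.2, $V\le2r+2r\eta|I|$.

The main process receives period $t$ with probability $\rho_t-\rho_t'$. Here $\rho'_t$ is the probability that a probe with $q_j>\sqrt T$ plays it, and $1-\rho_t$ is the probability that another scout does. We have
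$$\sum_t\rho_t'\le\sum_{j:\,q_j>\sqrt T}O(L^2w_jT/q_j)=O(\sqrt T).$$
Within each stage $\rho_t$ is nondecreasing. So the same argument applies with $a_t=\rho_t\theta_t$ and $V=O(1+\eta|I|)$, at an extra cost of $O(\sqrt T)$.

Finally, $|I|=O(rn+L)$. By Lemma A.4(c), $S_v(I)\le S_{v^*}(I)+O(r\mathcal E+L)$. ∎

### A.3. Proofs of Lemmas 4.1 and 4.3

The inequalities $\sum_{s\le t}g_{s,k}(x_s)+\beta(T-t)\ge0$ hold at $t=0$. They are preserved when the safety check passes and when $x_\beta$ is played. Taking $t=T$ proves Lemma 4.1.

If $\tau<T$, some $k$ has $\sum_{t\le\tau}g_{t,k}(x_t)<\bar G-\beta(T-\tau-1)$. Using this $k$, or $k=0$ if $\tau=T$, gives on every input
$$\sum_{t\le T}f_t(x_t)\ge M\min_k\sum_{t\le\tau}h_{t,k}(x_t)-\Lambda\bar G\tau+\bar F(T-\tau)-M.\tag{3}$$

On a regular input put $u=Mv^*-\Lambda\bar G\le\bar F$. The right side of (3) is at least $Tu-MS_{v^*}([\tau])-M$.

If $x^*$ attains OPT, then every coordinate of $\sum_t\mathbb Eh_t(x_t^*)$ is at least $(\mathrm{OPT}+\Lambda\bar GT)/M$. Pairing with $\theta^*$ and using (1) gives $\mathrm{OPT}\le Tu+M(q+\delta)$. This proves the first claim of Lemma 4.3. The second holds because shortfalls are subadditive over disjoint sets of periods. ∎

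### A.4. Proof of Lemma 4.4

Write $\pi=\pi^j$, $\Gamma=\Gamma_j$ and $(m,w,r,\sigma)$ as in Section 3. Note that $r\Gamma=\sigma$.

**Proving (i).** Since $R<T/L^7$, the index $j$ is a candidate. We have $\mathcal E\le2\Gamma$ and hence $r\mathcal E\le2\sigma$. By Lemma A.4, the audit has shortfall $O(\sqrt L\sigma)<b_j$ and reports at least $v-O(L\Gamma)/n$. It therefore passes the licensing test. Now fix one probe.

*Step 1: the score of one class.* Fix a $1/T$-net of $\Theta$ in $\ell_1$, of size $T^{O(K)}$. For each net point $\theta$, let $y_c(\theta)$ attain $D_c(\theta)$. Let $y$ be $\pi_c$ or one of these points.

First suppose $U_c\le\sigma$. A *rung* is a maximal run of periods of class $c$ with the same intensity $p$. Put $s=\sqrt{pT/m}\ge\sigma/U_c\ge1$. Let $Y$ be the score gained so far in the rung, and let
$$A(y)=\sum\langle\theta_t,H_c(y)-H_c(\pi_c)\rangle,$$
summed over all periods of the rung so far.

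The rung has $O(Ls^2)$ trials, so its copy has regret $O(C\sqrt Ls)$. Lemma A.1 replaces the trial and control indicators by $p$ at cost $O(Ls)$. Lemma A.2(a) replaces $h_t$ by $H_c$ at cost $O(p\sqrt{\nu L})=O(\sqrt Ls)$. Hence, throughout the rung,
$$Y\ge pA(y)-Bs.\tag{4}$$

In the first rung $s=\sigma/U_c$. In any later rung, the previous rung gained at least $Bs$, because $s$ at most doubles. So the total score is always at least $pA(y)-B\sigma/U_c$, where $p$ and $A$ refer to the current rung. Taking $y=\pi_c$ gives
$$\mathrm{score}_c\ge-B\sigma/U_c\quad\text{at all times.}\tag{5}$$

In a rung with $p<w/U_c$ we have $Y\le2Bs+1\le3Bs$. So (4) gives $A(y)\le4B\sqrt{T/(mp)}$. These rungs have intensities $4^iw/U_c^2$, so their values of $A(y)$ sum to at most $8BU_c\sigma/w$.

Let $A_c(y)$ be the sum of $A(y)$ over all rungs. Whether or not the intensity reaches $w/U_c$, the final score satisfies
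$$\mathrm{score}_c\ge\Big(\frac{wA_c(y)}{U_c}-8B\sigma\Big)_+-\frac{B\sigma}{U_c}.\tag{6}$$

Let $\bar\theta$ be the average of $\theta_t$ over the cycles. Then $A_c(y)=\nu\langle\bar\theta,H_c(y)-H_c(\pi_c)\rangle$, with the same $\bar\theta$ for all classes. With this formula for $A_c$, (5) and (6) also hold when $U_c>\sigma$. In that case the score is zero and $wA_c(y)/U_c\le w\nu/\sigma\le\sigma$.

*Step 2: from scores to vectors.* By Lemma C.2 and (2), the probe's Hedge regret is $O(L^2\sigma)$. At the end of a cycle, let
$$Q=\sum_t\big(\langle\theta_t,H_t(\pi_t)\rangle-v\big),$$
summed over all periods of the cycles so far. Since $\theta_t$ is constant on cycles, Lemma A.4(c) gives $Q\ge-O(\mathcal E)$.

By Lemmas A.1 and A.2(a), the references contribute at least $rQ-O(\sqrt L\sigma)$ to $\sum\langle\theta_t,Z_t\rangle$. Thus, at the end of every cycle,
$$\min_k\sum_tZ_{t,k}\ge\sum_c\mathrm{score}_c+rQ-O(L^2\sigma).\tag{7}$$

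*Step 3: the probe is not halted.* If $m>\sqrt T$, then by (2) it plays only $O(Lw\sqrt T)<b_j$ periods.

Suppose $m\le\sqrt T$. By (2), (5), (7) and Lemma A.3, $\sum_tZ_{t,k}\ge-O(L^3C\sigma)$ at all times. Let $I'$ be the set of its played periods other than references. Its shortfall in coordinate $k$ equals
$$-\sum_tZ_{t,k}+\sum_{I'}\big(v-h_{t,k}(\pi_t)\big)+\Big(\sum_{\text{trials}}-\sum_{\text{controls}}\Big)h_{t,k}(\pi_t).$$
The second term is $O(\sqrt{wTL})$ by Lemma A.4(b) and (c) at rate $3w-r$, because $\mathcal E\le2\sqrt{TL}$. The third is $O(\sqrt{wTL})$ by Lemma A.1. The total is $O(L^3C\sqrt{wT})<b_j$.

*Step 4: the probe fires.* Assume $\Delta\ge8L^4C\Gamma$, so that $\nu\ge1$. For each net point $\theta$ let
$$G_c(\theta)=\nu\big(D_c(\theta)-\langle\theta,H_c(\pi_c)\rangle\big)\ge0 .$$
These numbers do not depend on the ranks. So Lemma A.3 applies to $\gamma_c=wG_c(\theta)/(9B\sigma)$, for all net points at once.

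Choose $\theta$ within $1/T$ of $\bar\theta$. Then $A_c(y_c(\theta))\ge G_c(\theta)-1$, and (6) yields
$$\sum_c\mathrm{score}_c\ge9B\sigma\sum_c(\gamma_c/U_c-1)_+-O(LB\sigma)\ge\frac r4\sum_cG_c(\theta)-O(L^3C\sigma).$$
By (1), $\sum_cG_c(\theta)+Q\ge\nu m(v^*-v)-1\ge\Delta-m-1$. Since $rQ\ge-O(\sigma)$ and $rm\le1$, inequality (7) gives
$$\min_k\sum_tZ_{t,k}\ge r\Delta/4-O(L^3C\sigma)\ge L^4C\sigma .$$
So every probe for $j$ fires.

**Proving (ii).** Suppose $m\ge\kappa$, $C\Gamma\ge\Delta+\mathcal E$, and the audit passes the licensing test. We find a probe that does not fire.

Let $J$ be the stage and put $e_t=D_t(\theta^*)-\langle\theta^*,H_t(\pi_t)\rangle\ge0$. By (1) and Lemma A.4(a),
$$\sum_J(e_t+2\delta_t)\le n(v^*-\hat v)+O(\mathcal E)=O(L^2C\Gamma).$$
The $e_t$ do not depend on the ranks, and $\mathbb E[1/U_c]\le(1+\ln m)/m$. Let $c(t)$ be the class of $t$. By Markov's inequality and independence, with probability at least $1-3^{-L}$ one of the $L$ probes has
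$$\sum_J\frac{w}{U_{c(t)}}(e_t+2\delta_t)\le3(1+\ln m)\,r\sum_J(e_t+2\delta_t)=O(L^3C\sigma).\tag{8}$$

Consider this probe. Let $p_t$ be the intensity in force at $t$, and let $y_t$ be the action it would play if $t$ were a trial. By Lemma A.1, with sums over the $\nu$ cycles,
$$\sum_t\langle\theta^*,Z_t\rangle\le\sum_tp_t\langle\theta^*,h_t(y_t)-h_t(\pi_t)\rangle+r\sum_t\big(\langle\theta^*,h_t(\pi_t)\rangle-v\big)+O(L\sigma).$$
By Lemma A.2(b) and (1), the second term is at most $r(\Delta+O(\mathcal E))=O(C\sigma)$.

In the first term, the first cycle contributes $O(1)$. For $t$ in cycle $i\ge2$, the pair $(p_t,y_t)$ depends on this stage's inputs only through earlier periods of its own class and the Hedge weights of cycles up to $i-1$. Those weights depend only on cycles up to $i-2$. So $(p_t,y_t)$ is determined by $\omega$ and the inputs up to $t-m\le t-\kappa$.

We can therefore apply Lemma A.2(a) in each class, with weights $(p_tU_c/w)\theta^*$, once to $y_t$ and once to $\pi_t$. Since $\langle\theta^*,H_t(y_t)-H_t(\pi_t)\rangle\le e_t$, the first term is at most the left side of (8) plus
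$$O\Big(1+\sum_c\frac w{U_c}\sqrt{\nu L}\Big)=O(L^{3/2}\sigma).$$
Hence $\min_k\sum_tZ_{t,k}\le\sum_t\langle\theta^*,Z_t\rangle\le O(L^3C\sigma)<L^4C\sigma$. ∎

### A.5. Proof of Lemma 4.5

In the first epoch $\Delta\le1$. It suffices to show that every completed epoch has a report with $n(v^*-\hat v)\le\tilde O(R)$.

Suppose Stage 3 audits a $q$-periodic plan $\hat\pi$ at a rate $r$ such that
$$n\big(v^*-\mathrm{val}(\hat\pi)\big)+\mathcal E=O\big(LC\sqrt{T/r}\big)\quad\text{and}\quad C\sqrt{T/r}=\tilde O(R).\tag{9}$$
By Lemma A.4, this audit has shortfall $O(LC\sqrt{rT})$, which is below its allowance, and it gives the required report. In each case below we establish (9) or find the report in Stage 1.

**Periodic.** Let $q_j=q$ and $w=w_j$, and note that $C\Gamma_j=L^2R$. If $\Delta<8L^4C\Gamma_j$, the Stage 1 report in Lemma 4.4(i) suffices.

Otherwise $j$ is licensed. By Lemma A.5(b), both shortfalls of its learner are $O(LC\sqrt{qwT})<\sqrt q\,b_j$, so the learner is not halted. By Lemma A.1, it plays $|I|\ge wn-O(\sqrt{wTL})$ periods, and at most $\bar n=wn/q+O(\sqrt L\sigma_j)$ in each class. By concavity, nonnegativity and Lemma A.2(a), its output satisfies
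$$q\bar n\,\mathrm{val}(\hat\pi)\ge\min_k\sum_IH_{t,k}(x_t)\ge|I|v^*-O(LC\sqrt{qwT}).$$
Since $q\sigma_j=\sqrt{qwT}=w\Gamma_j$, dividing by $w$ gives (9) with $r=r_j$.

**Stochastic, corrupted and ergodic.** Let the input be $(\kappa,\delta)$-stationary. Take the largest sparse rate $r\le\min\{1/\kappa,\,C^2T/\mathcal E^2\}$, which exists because $R<T/L^7$. Then
$$\mathcal E\le C\sqrt{T/r}=O\big(L^2C\sqrt T+C\sqrt{\kappa T}+\mathcal E\big)=\tilde O(R).$$
By Lemma A.5(b) with $m=L$, both shortfalls of this sparse learner are $O(LC\sqrt{rT})<b_1$.

A given window of $\kappa$ periods contains more than $L$ of its periods with probability at most $1/(L+1)!\le e^{-L}$. So successive plays of each copy are at least $\kappa$ apart. Each action of a copy is determined by $\omega$ and the inputs up to that copy's previous play. Applying Lemma A.2(a) to each copy, and Lemma A.1 to $\sum_I\delta_t$, gives
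$$\Big\|\sum_I(h_t-H_t)(x_t)\Big\|_\infty\le r\delta+O(L\sqrt{rT})=O(LC\sqrt{rT}).$$
By concavity, $|I|(v^*-\mathrm{val}(\hat\pi))=O(LC\sqrt{rT})$. Since $|I|\ge rn-O(\sqrt{rTL})$, (9) follows. ∎

### A.6. Proof of Lemma 4.6

No process exceeds its allowance by more than $1$. An epoch has $O(NL)=O(L\sqrt T)$ scouts.

Since $b_j=L^2C\sqrt T/j$, the allowances of all scouts other than licensed learners sum to $O(L^4C\sqrt T)$.

A licensed learner has allowance $\sqrt{q_j}\,b_j=C\Gamma_j/j^2$. By Lemma 4.4(ii), this is at most $\sqrt\kappa\,b_j+(\Delta+\mathcal E)/j^2$. By Lemma 4.5, these allowances sum to $\tilde O(R)$.

For the main process, let $W^*$ be the least power of two with $W^*\ge N_q(L^2C\sqrt{q\kappa T}+L\mathcal E)$. Then $W^*=O(L^2R)\le T/L^4$, so the pair $(W^*,N_q)$ is on the list. By Lemma A.5(b) with $b=W^*/N_q$, its learner has shortfall
$$O\Big(C\sqrt{qT}+\frac{b\ln(K+1)}L+\frac{Lq\kappa T}b+\mathcal E\Big)<b .$$
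The main process therefore never moves past this learner. The allowances up to that point sum to at most $2W^*(1+\ln N)=\tilde O(R)$. ∎

### A.7. Proof of Theorem 4.2

**Stochastic, corrupted, ergodic and periodic.** There are $O(\log T)$ epochs. By Lemmas 4.3, 4.5 and 4.6, $S_{v^*}([\tau])\le\tilde O(R)$ with probability $1-1/T$. It is always at most $T$. Hence $\mathcal R_T\le\tilde O(MR)$.

**Adversarial.** Let $\mathcal Z=\xi^{-1}\mathcal X+(1-\xi^{-1})x_\beta$. By concavity and the definition of $\xi$, every $z\in\mathcal Z$ has $g(z)\ge0$ throughout $\mathcal S$. So $\langle\theta,h_t(z)\rangle\ge h_{t,0}(z)$ for all $\theta\in\Theta$.

Apply Lemma A.5(a) with $y\equiv z$ to each learner of the main process. A learner with finite allowance $b$ has error $O(b)$, and over all epochs these allowances sum to $O(T/L^2)$. The learners with infinite allowance contribute $O(L^2C\sqrt T)$. Scouts play $O(T/L^2+L)$ periods. Then (3) gives
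$$\mathbb E\sum_tf_t(x_t)\ge\mathbb E\sum_tf_t(z)-O\big(M(T/L^2+L^2C\sqrt T)\big).$$
For any $x$, the point $z=\xi^{-1}x+(1-\xi^{-1})x_\beta$ has $f_t(z)\ge f_t(x)/\xi$. This proves the bound against fixed actions.

For the bound against OPT we adapt the classical Helly argument for the Minkowski–Radon inequality [10]. Consider the compact convex sets $\mathcal Z$ and $\mathcal X_x=\alpha x+(1-\alpha)\mathcal X$ for $x\in\mathcal X$. Given $x_1,\dots,x_i$ with $i\le d+1$, the point
$$\alpha(x_1+\dots+x_i)+(1-i\alpha)x_\beta$$
lies in every $\mathcal X_{x_l}$, because $i\alpha\le1$. If $i\le d$, it also lies in $\mathcal Z$, because $i\alpha\le1/\xi$.

So any $d+1$ of these sets intersect. By Helly's theorem they all share a point $z$. Since $f_t$ is concave and nonnegative, $f_t(z)\ge\alpha f_t(x)$ for every $x$. Hence $\mathbb E\sum_tf_t(z)\ge\alpha\,\mathrm{OPT}$. ∎

## Appendix B. Proofs for Section 5

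### B.1. Proof of Proposition 5.1

Let $\mathcal X=[0,1]$.

**Periodic and stochastic.** Take $g\equiv1$ and $\varepsilon=\frac18\sqrt{q/T}$. Give each class an independent uniform sign $s_c$. In class $c$, let $f_t(x)=x$ with probability $\frac12+s_c\varepsilon$, and let $f_t(x)=1-x$ otherwise.

By Pinsker's inequality, the two possible laws of a class's inputs are within total variation $\frac12$. So $\mathbb E[s_c(2x_t-1)]\le\frac12$, and the regret is at least $\varepsilon T/2$. The case $q=1$ is the stochastic world.

**Corrupted.** Let $g\equiv1$, and let $f_t\equiv0$ outside $\delta$ periods. In those periods let $\mathcal P_t$ be a point mass at $x\mapsto x$ or $x\mapsto1-x$, chosen by a fair coin. The average regret is $\delta/2$. Combine this with the stochastic bound.

**Ergodic.** Let $f_t(x)=x$ and $g_t(x)=Y_t-x$. Here $Y_t\in\{\frac12,\frac32\}$ is constant on each of $\nu=T/\kappa$ blocks of length $\kappa$, and i.i.d. across blocks. Its mean is $1$ under $\mathbb P$ and $1-\varepsilon$ under $\mathbb P'$, where $\varepsilon=1/(4\sqrt{\nu\ln T})$.

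Put $X=\sum_t(1-x_t)\in[0,T]$. Under $\mathbb P$ the regret is $\mathbb EX$. Under $\mathbb P'$, feasibility forces $\mathbb E'X\ge\varepsilon T$.

The log-likelihood ratio $\ln(d\mathbb P'/d\mathbb P)$ is a sum of $\nu$ independent terms, each with range at most $5\varepsilon$. Its mean under $\mathbb P'$ is at most $4\nu\varepsilon^2\le1$. By Hoeffding's inequality, it exceeds $2$ with $\mathbb P'$-probability at most $1/T$. Hence $\varepsilon T\le e^2\,\mathbb EX+1$. ∎

### B.2. Proof of Proposition 5.2

Let $\mathcal X=\{x\in\mathbb R^d_{\ge0}:\sum_ix^{(i)}\le1\}$ and write $x^{(0)}=1-\sum_{i\ge1}x^{(i)}$. Take $g(x)=1-\xi\sum_{i\ge1}x^{(i)}$, $x_\beta=0$ and $\bar\beta=1$.

Generate a deterministic input at random. Independently in each period, let $f_t(x)=x^{(i_t)}$ with probability $1/\xi$, and let $f_t\equiv0$ otherwise. The benchmark can earn $1$ in up to $\lfloor T/\xi\rfloor$ of the nonzero periods. So $\mathrm{OPT}\ge T/\xi-\sqrt{T\ln T}-1$ with probability at least $1-T^{-2}$.

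If $d\xi\ge d+1$, draw $i_t$ uniformly from $\{1,\dots,d\}$. The algorithm earns $(d\xi)^{-1}\,\mathbb E\sum_t\sum_{i\ge1}x_t^{(i)}$, which feasibility bounds by $\alpha T/\xi$.

Otherwise draw $i_t$ uniformly from $\{0,\dots,d\}$. The algorithm then earns exactly $T/(\xi(d+1))=\alpha T/\xi$.

In both cases, conditioning on the event that OPT is large yields the required input. ∎

## Appendix C. Supplementary lemmas

**Lemma C.1 ([3], main theorem with its affine preprocessing).** *For every convex body in $\mathbb R^d$, horizon $s$ and $\varepsilon\in(0,\frac12)$, there is a one-point bandit algorithm with the following guarantee. On adaptively chosen convex losses with values in $[0,1]$, with probability $1-\varepsilon$, its regret against the best fixed point in hindsight is*
$$O\big(d^{3/2}\sqrt{s\log(ed)}\,\log^5(sd/\varepsilon)\big).$$

An adaptive adversary may switch to constant losses as soon as this bound is exceeded, so the bound holds for all prefixes at once. Restarting on doubling horizons with $\varepsilon=e^{-L}/T$ gives the subroutine BCO.

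**Lemma C.2 (Hedge; see [8, Chapter 2]).** *For any losses $z_i\in\mathbb R^{K+1}$,*
$$\sum_i\langle\theta_i,z_i\rangle\le\min_k\sum_iz_{i,k}+\frac{\ln(K+1)}\eta+\frac\eta2\sum_i\|z_i\|_\infty^2 .$$
*If $z_i\in[0,1]^{K+1}$, then $\theta_{i+1}\ge e^{-\eta}\theta_i$ coordinatewise, so $\|\theta_{i+1}-\theta_i\|_1\le2\eta$.*
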